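# The Natarajan Dimension Governs PAC Verification, and No Combinatorial Dimension Does Better

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC verification, a verifier with few trusted samples checks whether a predictor supplied by an untrusted prover competes with a hypothesis class. Goldwasser, Rothblum, Shafer and Yehudayoff, and later Mutreja and Shafer, asked which combinatorial dimension describes the verifier's sample complexity. We answer this question in two parts, allowing the honest prover to know the distribution and the predictor to lie outside the class. First, for any countable label set, the sample complexity lies between $\Omega((\sqrt N+\log(1/\delta))/\epsilon^2)$ and $O((N+\log(1/\delta))/\epsilon^2)$, where $N$ is the Natarajan dimension. Consequently, some classes that cannot be learned at all can be verified with $O(1/\epsilon^2)$ samples. Our verifier adapts a test of Basu et al. for survey data, which compares a validation loss with an estimate of the noise floor. Second, no combinatorial dimension can narrow this quadratic gap at fixed accuracy. We construct two binary classes with exactly the same finite patterns, whose sample complexities are $\Theta(\sqrt N)$ and $\Theta(N)$. This separation also holds for proper verifiers and for provers that only draw samples.

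## 1 Introduction

Predictive models are often trained by a party that holds abundant data and used by a party that holds little. The user can cheaply measure the error of such a model. It is harder to know whether a much better model was available. Retraining would reveal this, but it requires the data that the user lacks.

Basu, Chakraborty, Chanda, Das, Ghosh and Ray [BCC+25] avoid retraining in a related problem, that of testing whether a survey yields the right regression model. The loss of a model splits into its squared distance from the optimal model and an irreducible *noise floor*. They estimate the floor by a minimum training loss and compare it with the model's validation loss. Since the optimal model is never reconstructed, their validation sample does not grow with the number of covariates. Their argument assumes a correctly specified regression model whose noise variance is the same in the survey and in the population.

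We carry this idea to classification with an adversarial data provider and no noise model. This setting was introduced by Goldwasser et al. [GRSY21]. Both they and Mutreja and Shafer [MS23] leave open the following question:

> *Which combinatorial dimension describes the sample complexity of verification, as the VC dimension does for learning?*

**Problem Formulation.** Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a hypothesis class and $D$ a distribution on $\mathcal X\times\mathcal Y$. Write $L_D(f)=\Pr_D[f(x)\ne y]$ and $L_D(\mathcal H)=\inf_{h\in\mathcal H}L_D(h)$. A predictor $f$ is *good for $D$* if $L_D(f)\le L_D(\mathcal H)+\epsilon$.

**Definition 1 (PAC Verification).** A verifier draws $n$ i.i.d. samples from $D$, interacts with a prover, and outputs a predictor or REJECT. For every $D$ we require:

- *Completeness:* with the honest prover, the output is a good predictor with probability at least $1-\delta$.
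- *Soundness:* with any prover, the output is a predictor that is not good with probability at most $\delta$.

The least such $n$ is denoted $m_V(\mathcal H,\epsilon,\delta)$.

As in [BDF26], the honest prover may know $D$. The output need not belong to $\mathcal H$, a freedom that multiclass learning already requires [DS14]. The definition in [MS23] is stricter: the verifier is *proper*, meaning that its output belongs to $\mathcal H$, and the honest prover only draws samples. Our negative result holds under every combination of these conventions.

The known general bounds are as follows.

- **Binary labels:** For VC dimension $d$ and constant $\delta$, we have $\Omega(\sqrt d/\epsilon^2)\le m_V\le O(d/\epsilon^2)$ [MS23]. Unions of intervals attain the rate $\sqrt d$ [MS23], while some classes need $\tilde\Omega(d)$ samples for proper verification [GRSY21].
- **Specific distributions:** Bun, Desai and Ferreira Pinto [BDF26] relate verification to identity testing against a class of distinguishers. They bound the cost of that task by Rademacher complexity, again with a quadratic gap.
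- **Many labels:** The best general upper bound we know ignores the prover and learns. This costs $\tilde\Theta(\mathrm{DS}/\epsilon+(N+\log(1/\delta))/\epsilon^2)$ samples [CEH+25, Pab26], where $N$ and $\mathrm{DS}$ are the Natarajan and DS dimensions. The cost can be infinite when $N=1$ [BCD+22].

**Related Works.** Interactive proofs about distributions begin with Chiesa and Gur [CG18]. Certifying that a class fits the data poorly is studied as refutation in [KL18] and as model falsification in [MLB25]. Reducing many labels to a short list is central to [BCD+22, CEH+25]. There the list must be learned, which is where the DS dimension enters, whereas our list appears only in the analysis. Zou [Zou26] obtains the optimal agnostic rate for *learning* binary partial classes. Our analysis uses information-theoretic generalization bounds [XR17] and the idea of chaining them [AAV18]. Our notion of a combinatorial dimension is modeled on the finite character property of [BHM+19].

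**Our Results.**

1. **The Natarajan Dimension Governs Verification:** We give a one-message protocol that uses $O((N+\log(1/\delta))/\epsilon^2)$ samples. Compared with learning, this removes the DS term and all logarithmic factors, and it is optimal in the worst case. A class is verifiable exactly when $N<\infty$. Hence the gap between learning and verification, which is at most quadratic for binary labels, is unbounded in general.

2. **No Combinatorial Dimension Does Better:** We construct two binary classes that agree on every combinatorial dimension and lie at opposite ends of the range from $\sqrt N$ to $N$. Thus the sharper characterization sought in [MS23] does not exist among quantities determined by finite patterns.

The first result rests on a new inequality: in expectation, the minimum training loss falls below the Bayes risk by at most $O(\sqrt{N/n})$, even for classes that are not learnable.

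**Organization of the paper:** Section 2 fixes definitions. Section 3 states the noise floor inequality. Section 4 presents the protocol and its guarantees, and Section 5 gives the impossibility result. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries: Multiclass Losses and Combinatorial Dimensions

The domain $\mathcal X$ is a standard Borel space and $\mathcal Y$ is countable. A sequence of examples is *realizable* if some $h\in\mathcal H$ labels all of them correctly. We assume that predictors, protocols, and the set of realizable sequences of each length are measurable. Logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences.

For a sample $S$, let $L_S(f)$ be the empirical loss and $L_S(\mathcal H)=\min_{h\in\mathcal H}L_S(h)$. Let $p(y\mid x)$ be the conditional label distribution under $D$. The *noise floor* is the Bayes risk
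$$L_D^*=1-p^*,\qquad p^*=\mathbb E\max_y p(y\mid x).$$

**Definition 2 (Natarajan Dimension [Nat89]).** Points $x_1,\dots,x_k$ are *shattered* if there are two-element sets $Y_i\subseteq\mathcal Y$ such that every vector in $\prod_iY_i$ equals $(h(x_i))_{i\le k}$ for some $h\in\mathcal H$. The Natarajan dimension $N$ is the supremum of such $k$.

For binary labels this is the VC dimension. We assume that our hypothesis classes have $N\ge1$.

**Definition 3 (Combinatorial Dimension).** A *pattern* of $\mathcal H$ is a finite matrix $(h_a(x_b))_{a,b}$ formed from distinct hypotheses and distinct points. A *combinatorial dimension* is any numerical quantity that depends on $\mathcal H$ only through its set of patterns. It may also depend on $\epsilon$ and $\delta$.

This covers the VC, Natarajan, DS and Littlestone dimensions, the star number, the growth function, and the worst-case empirical Rademacher complexity. It also covers every function of these quantities.

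## 3 The Noise Floor: A One-sided Bound without Uniform Convergence

Basu et al. estimate the noise floor through a two-sided uniform convergence bound. With many labels, finite Natarajan dimension does not give uniform convergence. We show that it still prevents the training loss from falling far below the floor. The first ingredient extends Natarajan's counting lemma [Nat89] to product measures.

**Lemma 4 (Weighted Natarajan Lemma).** *Let $A\subseteq\mathcal Y^s$, viewed as a class on $\{1,\dots,s\}$, have Natarajan dimension at most $N$. Let $\mu_1,\dots,\mu_s$ be measures on $\mathcal Y$ of total mass at most $1$, each giving every label mass at most $\eta$. Then*
$$(\mu_1\otimes\cdots\otimes\mu_s)(A)\le\sum_{j=0}^N\binom sj\eta^{\,s-2j}.$$

Thus no hypothesis can fit many labels that were individually unlikely, however many such labels exist.

**Theorem 5 (Noise Floor Inequality).** *For every class of Natarajan dimension $N$, every $D$ and every $n\ge1$,*
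$$\mathbb E_{S\sim D^n}\,L_S(\mathcal H)\ \ge\ L_D^*-C\sqrt{N/n}.$$

The proof marks the examples that a best-fitting hypothesis labels correctly. A short prefix of the marked sample predicts the labels of most other marked examples. If the training loss is below the floor, the prefix also carries little information about the remaining examples. The resulting predictor is therefore almost as accurate on fresh data, where it cannot beat the Bayes classifier.

## 4 FloorCheck: Verification without Learning

### 4.1 Algorithm Design

An adversarial prover could inflate a noise floor computed from its own data. Our verifier therefore computes the benchmark on its trusted sample. It uses the *value* of the best fit and discards the minimizer, which may generalize badly.

> **Algorithm 1: FloorCheck$(\mathcal H,\epsilon,\delta)$**
>
> 1. Receive a predictor $f$ from the prover.
> 2. Draw $S\sim D^n$, where $n=\lceil C(N+\log(1/\delta))/\epsilon^2\rceil$.
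> 3. If $L_S(f)\le L_S(\mathcal H)+\epsilon/2$, output $f$. Otherwise output REJECT.

The honest prover sends a predictor whose loss is close to the noise floor.

### 4.2 Theoretical Analysis: Correctness and Sample Complexity

**Theorem 6 (Correctness of FloorCheck).** *Let $\epsilon,\delta\in(0,1)$. For every $D$:*

1. *If $L_D(f)\le L_D^*+\epsilon/8$, then FloorCheck outputs $f$ with probability at least $1-\delta/2$.*
2. *If $L_D(f)>L_D(\mathcal H)+\epsilon$, then it outputs REJECT with probability at least $1-\delta$.*

*If $\mathcal X$ is finite, then $O((|\mathcal X|+\log(1/\delta))/\epsilon^2)$ samples let the prover find an $f$ as in part 1 with probability at least $1-\delta/2$.*

**Theorem 7 (Sample Complexity of Verification).** *Let $\epsilon\le1/20$ and $\delta\le1/3$. Every class of Natarajan dimension $N\le\infty$ satisfies*
$$c\,\frac{\sqrt N+\log(1/\delta)}{\epsilon^2}\ \le\ m_V(\mathcal H,\epsilon,\delta)\ \le\ C\,\frac{N+\log(1/\delta)}{\epsilon^2}.$$
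*For each finite $N$, parities on $\{0,1\}^N$ attain the upper bound up to a constant.*

The upper bound is the new part. The lower bounds adapt the reduction of [MS23] and the second-moment calculation of [Pan08].

### 4.3 Separation from Learning: The Advantage of Not Reconstructing the Model

Brukhim et al. [BCD+22] construct, for each $k$, a finite class on $k$ points with Natarajan dimension $1$ and DS dimension $k$. They combine these into a class with countable domain and label set that has Natarajan dimension $1$ and infinite DS dimension. Learning a class of DS dimension $k$ to small constant error takes $\Omega(k)$ samples, even improperly [DS14, BCD+22]. Theorem 6 now gives the following.

**Corollary 8 (Verifiable but Not Learnable).** *There is a class that is not PAC learnable and has $m_V=O(\log(2/\delta)/\epsilon^2)$. Moreover, for every $k$ there is a finite class that takes $\Omega(k)$ samples to learn and has the same bound on $m_V$, with an honest prover that draws $O((k+\log(1/\delta))/\epsilon^2)$ samples.*

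**Discussions:** 1. *Where the Dimension Enters:* Soundness needs only $O(\log(1/\delta)/\epsilon^2)$ samples. The term $N/\epsilon^2$ protects an honest prover from a benchmark that is too low because of overfitting.

2. *Correctly Specified Models:* If $\mathcal H$ contains a Bayes classifier, the honest prover can send that hypothesis. This is the analogue of the regression setting of [BCC+25].

## 5 Limits of Combinatorial Dimensions: The Quadratic Gap Is Necessary

Theorem 7 leaves a gap between $\sqrt N$ and $N$. We now show that the patterns of a class do not determine where in this gap it lies.

**Theorem 9 (Same Patterns, Different Sample Complexity).** *For every $d\ge1$ there are binary classes $\mathcal H_0\subset\mathcal H_1$ with the same patterns and with VC dimension in $[d,2d+1]$, such that for all $\epsilon\le1/20$:*

1. *$m_V(\mathcal H_0,\epsilon,1/3)\le C\sqrt d/\epsilon^2$. The verifier is proper, and the honest prover just sends $Cd/\epsilon^2$ random samples.*
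2. *$m_V(\mathcal H_1,\epsilon,1/3)\ge d/(500\epsilon)$.*

*Moreover, for every $w$ there is a class on a finite domain that satisfies the bound in part 2, while each of its subclasses of at most $w$ hypotheses has a protocol as in part 1.*

Any combinatorial dimension takes the same value on $\mathcal H_0$ and $\mathcal H_1$. Letting $d\to\infty$ gives the following.

**Corollary 10 (No Sharper Dimension Exists).** *Fix $\epsilon\le1/20$ and $\kappa\in(0,1]$. There is no combinatorial dimension $\Gamma$ such that all binary classes satisfy*
$$\Omega(\Gamma(\mathcal H))\le m_V(\mathcal H,\epsilon,1/3)\le O(\Gamma(\mathcal H)^{2-\kappa}).$$
*This remains true for proper verifiers, for honest provers that only draw samples, and for both restrictions together.*

The hypotheses in Theorem 9 are indicators of finite sets, which we call blocks. Any $d$ random points of a random block look nearly independent, which makes verification hard. Yet any finite collection of blocks becomes disjoint after $d$ points are deleted from each, which makes verification easy. This contrast between local and global structure is in the spirit of Erdős's graphs of large girth and chromatic number [Erd59].

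The last sentence of Theorem 9 shows that the obstruction does not depend on an uncountable domain. For finite classes, no function of $d$ bounds the size of a pattern needed to witness hardness.

## 6 Discussions, Limitations, and Future Works

The Natarajan dimension decides which classes are verifiable, and at fixed accuracy it locates their sample complexity as well as any combinatorial dimension can in the worst case.

Our results concern sample complexity only. FloorCheck needs the optimal empirical loss, which may be hard to compute. It is also improper, and on infinite domains we do not bound the honest prover's sample size. No such bound can exist for a non-learnable class, since a learner could simulate both parties. We do not characterize proper multiclass verification or the tradeoff between the two sample sizes.

The two bounds in Theorem 9 separate only when $\epsilon\gg d^{-1/2}$. The theorem therefore does not rule out a finer description in the limit $\epsilon\to0$ for a fixed class.

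# Appendix

## A Weighted Natarajan Lemma: Proof of Lemma 4

Denote the claimed bound by $\Phi(s,N)$. Give the empty class dimension $-1$ and set $\Phi(s,-1)=0$. We induct on $s$, the case $s=0$ being immediate.

For $B\subseteq\mathcal Y$, summing over ordered pairs of distinct labels gives
$$\sum_{y\ne y'\in B}\mu_s(y)\mu_s(y')\ge\mu_s(B)\,(\mu_s(B)-\eta).$$
Considering the cases $\mu_s(B)\le\eta$ and $\mu_s(B)>\eta$, we obtain
$$\mu_s(B)\le\eta+\eta^{-1}\sum_{y\ne y'\in B}\mu_s(y)\mu_s(y').\tag{1}$$

Let $A'$ be the projection of $A$ onto the first $s-1$ coordinates. For $y\ne y'$, let
$$A_{y,y'}=\{a:(a,y)\in A\text{ and }(a,y')\in A\}.$$
The class $A'$ has dimension at most $N$. Each $A_{y,y'}$ has dimension at most $N-1$, because adding coordinate $s$ to a set it shatters gives a set shattered by $A$.

Put $\mu'=\mu_1\otimes\cdots\otimes\mu_{s-1}$ and apply (1) to the fiber over each point of $A'$:
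$$(\mu'\otimes\mu_s)(A)\le\eta\,\mu'(A')+\eta^{-1}\sum_{y\ne y'}\mu_s(y)\mu_s(y')\,\mu'(A_{y,y'}).$$
By induction this is at most $\eta\,\Phi(s-1,N)+\eta^{-1}\Phi(s-1,N-1)$, which equals $\Phi(s,N)$ by Pascal's identity. ∎

If each coordinate of $A$ takes at most $k$ values, giving each value mass $1/k$ recovers the counting bound
$$|A|\le\sum_{j\le N}\binom sj k^{2j}.\tag{2}$$
Both bounds apply to $\{(h(x_i))_{i\le s}:h\in\mathcal H\}$ and its subsets even when points repeat, since two copies of a point cannot be shattered.

## B Noise Floor Inequality: Proof of Theorem 5

We may assume $n\ge16N$, as the claim is otherwise trivial. Write $S=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)$. Choose uniformly at random a largest set of indices whose examples are realizable, and let $b_i$ indicate membership in it. The pairs $(z_i,b_i)$ are exchangeable, and
$$t:=\mathbb E\,b_n=1-\mathbb E\,L_S(\mathcal H).$$
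We must show that $t-p^*\le C\sqrt{N/n}$, so we may assume $t\ge p^*$.

Let $W_m=(z_i,b_i)_{i\le m}$. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\mathsf h$ for the binary entropy function.

### B.1 From the Weighted Lemma to Predicting Marked Labels

**Lemma 11.** *For $N\le m<n$ there is a predictor $f_m$, determined by $W_m$ through a rule that may depend on $D$, such that*
$$u_m:=\Pr[b_n=1,\ f_m(x_n)\ne y_n]\le C\,\frac Nm\log\frac{em}N.$$

*Proof.* Let $k=\lceil(m/N)^2\rceil$. Call $(x,y)$ *heavy* if $p(y\mid x)\ge1/k$, and *light* otherwise. Each $x$ has at most $k$ heavy labels.

**Step 1: Light examples.** Fix $s\ge4N$ indices and condition on their points $x_i$. Apply Lemma 4 with $\eta=1/k$, taking $\mu_i$ to be $p(\cdot\mid x_i)$ restricted to light labels. The probability that these $s$ examples are all light and jointly realizable is at most
$$2^sk^{-(s-2N)}\le(2/\sqrt k)^s.$$
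Let $V$ count the light examples with $b_i=1$. For $s\ge\max\{4N,\,4en/\sqrt k\}$, a union bound gives
$$\Pr[V\ge s]\le\Big(\frac{2en}{s\sqrt k}\Big)^s\le2^{-s}.$$
Hence $\mathbb EV\le4N+4en/\sqrt k+2$. By exchangeability,
$$\Pr[b_n=1,\ z_n\text{ is light}]=\mathbb EV/n\le CN/m.$$

**Step 2: Heavy examples.** Let $c_i=b_i\mathbf 1[z_i\text{ is heavy}]$. Put $w_i=y_i$ if $c_i=1$, and $w_i=\bot$ otherwise. Let $I=\{1,\dots,m,n\}$.

Given $(x_I,c_I)$, the entries of $w_I$ other than $\bot$ are heavy labels realized by a single hypothesis. By (2), $w_I$ then has at most $(e(m+1)k^2/N)^N$ possible values. The chain rule, the fact that conditioning reduces entropy, and exchangeability give
$$(m+1)\,\mathsf H(w_n\mid w_{\le m},x_I,c_I)\le\mathsf H(w_I\mid x_I,c_I)\le N\log\frac{e(m+1)k^2}{N}.$$

Define $f_m(x)$ to be a most likely value of $w_n$ given the observed $(x_i,c_i,w_i)_{i\le m}$, together with $x_n=x$ and $c_n=1$. Guessing the most likely value of a discrete variable fails with probability $1-p_{\max}\le\log(1/p_{\max})$, which is at most its entropy. Therefore
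$$\Pr[c_n=1,\ f_m(x_n)\ne y_n]\le\frac N{m+1}\log\frac{e(m+1)k^2}N.$$
Adding the bounds from the two steps proves the lemma. ∎

### B.2 From Prediction to an Information Bound

Let $\chi_m(x,y)=\mathbf 1[f_m(x)=y]$, and let $z'\sim D$ be independent of everything else. Define the generalization gap
$$G_m=\mathbb E\chi_m(z_n)-\mathbb E\chi_m(z').$$
We have $\mathbb E\chi_m(z_n)\ge t-u_m$. No predictor beats the Bayes classifier on a fresh example, so $\mathbb E\chi_m(z')\le p^*$. Thus
$$t-p^*\le G_m+u_m.\tag{3}$$
Since $t\ge p^*$, the same predictor also predicts the marks:
$$\rho_m:=\Pr[b_n\ne\chi_m(z_n)]=\mathbb E\chi_m(z_n)-t+2u_m\le G_m+2u_m.\tag{4}$$

Set $\iota_m=\mathsf I(W_m;z_n)$ and $g_j=\mathsf H(b_n\mid W_j,z_n)$. The sequence $g_j$ is nonincreasing and at most $\log2$. Fano's inequality gives $g_j\le\mathsf h(\rho_j)$ for $j\ge N$. Independence of the $z_i$ and exchangeability give
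$$(n-m)\,\iota_m\le\mathsf I(W_m;z_{>m})=\mathsf I(b_{\le m};z_{>m}\mid z_{\le m})\le\mathsf H(b_{\le m}\mid z_{\le m})\le\sum_{j=0}^{m-1}g_j.\tag{5}$$

Put $r=N/n\le1/16$ and $m_l=2^lN$. Let $J$ be the largest integer with $m_J/n\le r^{1/4}$. Then $J\ge0$ and $m_J\le n/2$. Define
$$G=\max\{0,G_{m_0},\dots,G_{m_J}\}\le1,\qquad v_l=G^{3/4}+2^{-3l/4}.$$
Lemma 11 gives $u_{m_l}\le C(l+1)2^{-l}$. For $\rho\in[0,1]$, both $\rho$ and $\mathsf h(\rho)$ are at most $C\rho^{4/5}$. Hence (4) yields
$$\rho_{m_l}\le Cv_l,\qquad g_{m_l}\le Cv_l\qquad(0\le l\le J).\tag{6}$$
Grouping the sum in (5) into dyadic ranges, we obtain
$$\iota_{m_l}\le\frac2n\Big(N\log2+\sum_{i<l}m_i\,g_{m_i}\Big)\le C\,v_l\,\frac{m_l}n.\tag{7}$$

### B.3 From the Information Bound to the Noise Floor

Consider an event determined by $(W_m,z)$. Let $a$ be its probability when $z=z_n$, and $a'$ its probability when $z=z'$. The relative entropy between these two joint laws is $\iota_m$. Relative entropy dominates squared Hellinger distance, so $(\sqrt a-\sqrt{a'})^2\le\iota_m$. It follows that
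$$|a-a'|\le2\sqrt{a\,\iota_m}+\iota_m.\tag{8}$$

For $l=0$, inequalities (7) and (8) give $|G_{m_0}|\le C\sqrt r$.

For $1\le l\le J$, the function $\chi_{m_l}-\chi_{m_{l-1}}$ is the difference of the indicators of two events determined by $(W_{m_l},z)$. By (6), each event has $a\le\rho_{m_l}+\rho_{m_{l-1}}\le Cv_l$. Hence
$$|G_{m_l}-G_{m_{l-1}}|\le Cv_l\sqrt{m_l/n}=C\Big(G^{3/4}\sqrt{m_l/n}+2^{-l/4}\sqrt r\Big).$$
Summing the two geometric series gives
$$G\le C\sqrt r+CG^{3/4}r^{1/8}.$$
One of the two terms on the right is at least $G/2$. In either case, $G\le C\sqrt r$.

Finally, $2^{-J}\le2r^{3/4}$, so $u_{m_J}\le C\,2^{-2J/3}\le C\sqrt r$. Applying (3) at $m=m_J$ gives $t-p^*\le C\sqrt r$. ∎

## C Correctness of FloorCheck: Proof of Theorem 6

**Proof of 1.** By Theorem 5 and the choice of $n$, the statistic $L_S(f)-L_S(\mathcal H)$ has mean at most $\epsilon/8+C\sqrt{N/n}\le\epsilon/4$. Changing one example changes it by at most $2/n$. By McDiarmid's inequality, it exceeds $\epsilon/2$ with probability at most $e^{-n\epsilon^2/32}\le\delta/2$.

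**Proof of 2.** Fix $h\in\mathcal H$ with $L_D(f)-L_D(h)>\epsilon$. Acceptance implies $L_S(f)-L_S(h)\le\epsilon/2$. Both predictors are fixed before $S$ is drawn, so Hoeffding's inequality bounds the probability of this event by $e^{-n\epsilon^2/8}\le\delta$.

**The prover on a finite domain.** Let $\hat D$ be the empirical distribution of $M$ samples, and let $f(x)$ maximize $\hat D(x,\cdot)$. Then
$$L_D(f)-L_D^*\le2\sum_x\max_y|\hat D(x,y)-D(x,y)|.$$
Bounding each maximum by an $\ell_2$ norm shows that the right side has mean at most $2\sum_x\sqrt{D(x)/M}\le2\sqrt{|\mathcal X|/M}$. One sample changes it by at most $4/M$. McDiarmid's inequality gives the claimed sample size. ∎

## D Sample Complexity of Verification: Proof of Theorem 7

The upper bound follows from Theorem 6, since $L_D^*\le L_D(\mathcal H)$.

All our lower bounds use a standard simulation argument [GRSY21, MS23]. Fix a protocol with $n$ samples and a distribution $Q$. Let the prover always behave as the honest prover does under $Q$. The output is then a randomized function $\mathcal A(S)$ of the verifier's sample, with two properties:

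- **(S1)** For $S\sim Q^n$, it is a predictor good for $Q$ with probability at least $1-\delta$.
- **(S2)** For every $P$ and $S\sim P^n$, it is a predictor not good for $P$ with probability at most $\delta$.

**Step 1: Dependence on $\delta$.** Take a shattered point $x_0$ and call its two labels $\pm1$. Let $Q$ and $P$ be supported on $\{x_0\}\times\{\pm1\}$, with the label $+1$ having probability $1/2+\epsilon$ and $1/2-\epsilon$ respectively. The output is a predictor with $f(x_0)=+1$ with probability at least $1-\delta$ under $Q$, and at most $\delta$ under $P$. By data processing,
$$Cn\epsilon^2\ge n\,\mathrm{KL}(Q\|P)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta.$$

**Step 2: Dependence on $N$.** Take $k$ points with two designated labels each, written $\pm1$. Let $\Sigma\subseteq\{\pm1\}^k$ be a set of labelings realized by $\mathcal H$. Let $Q$ be uniform on the $2k$ examples. For $\sigma\in\Sigma$, let $P_\sigma$ have density $1+4\epsilon y\sigma(x)$ with respect to $Q$. Every predictor has loss at least $1/2$ under $Q$. A predictor good for $P_\sigma$ has loss at most $1/2-\epsilon$ under $P_\sigma$.

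Let $n'=\lceil10/\epsilon^2\rceil$. Let $\tau$ be the total variation distance between $Q^{n+n'}$ and the mixture of the $P_\sigma^{n+n'}$ over uniform $\sigma\in\Sigma$. Consider the event that $\mathcal A$, run on the first $n$ samples, outputs a predictor with error at most $(1-\epsilon)/2$ on the last $n'$.

By Hoeffding's inequality, this event has probability at most $0.01$ under $Q$. By (S1), (S2) and Hoeffding's inequality, it has probability at least $1/3-\tau-0.01$ under the mixture. Thus $\tau\ge0.15$.

The $\chi^2$-divergence of the mixture from $Q^{n+n'}$ is at least $4\tau^2$. With $\lambda=16\epsilon^2(n+n')$ and independent uniform $\sigma,\sigma'\in\Sigma$, this reads
$$1.09\le\mathbb E\Big(1+16\epsilon^2\frac{\langle\sigma,\sigma'\rangle}k\Big)^{n+n'}\le\mathbb E\,e^{\lambda\langle\sigma,\sigma'\rangle/k}.$$

For a shattered set of size $k$ and $\Sigma=\{\pm1\}^k$, the right side is at most $e^{\lambda^2/(2k)}$. Hence $n\ge(c\sqrt k-C)/\epsilon^2$ for every finite $k\le N$.

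Parities on $\{0,1\}^N$ have VC dimension $N$ and are pairwise orthogonal. For them the right side is at most $1+2^{-N}e^\lambda$, so $n\ge(cN-C)/\epsilon^2$.

In both cases, a suitable convex combination with Step 1 absorbs the term $-C/\epsilon^2$. ∎

## E Same Patterns, Different Sample Complexity: Proof of Theorem 9

We identify a binary hypothesis with the set on which it equals $1$.

### E.1 Nearly Disjoint Sets Are Easy to Verify

A countable family of finite sets is *$k$-thin* if its members $B$ have pairwise disjoint *cores* $K_B\subseteq B$ with $|B\setminus K_B|\le k$.

**Lemma 12.** *For $k\ge1$, every $k$-thin class has a proper protocol with $\delta=1/3$ and $O(\sqrt k/\epsilon^2)$ verifier samples, in which the honest prover sends $O(k/\epsilon^2)$ samples.*

As in [MS23], the verifier runs an identity test on the prover's claim. We use a weighted $\ell_2$ statistic of the kind developed in [CDVV14, DK16].

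*Proof.* Merge all points lying in no member of the class, so that the domain is countable. For distributions $P,Q$ on a countable set, define
$$\omega(z)=\frac1{Q(z)+1/k},\qquad\Delta(P,Q)^2=\sum_z\omega(z)\,(P(z)-Q(z))^2.$$
By Cauchy–Schwarz, every set $E$ of at most $2k$ elements satisfies
$$\sum_{z\in E}|P(z)-Q(z)|\le\sqrt3\,\Delta(P,Q).\tag{9}$$

**Step 1: Two distances control all losses.** Let $Q$ be the empirical distribution of the prover's message. Let $\phi$ keep the label of an example and replace its point by the core containing it. Points outside all cores form one extra cell. Put $\Delta_1=\Delta(D,Q)$ and $\Delta_2=\Delta(\phi D,\phi Q)$, where $\phi D$ and $\phi Q$ are the image distributions. We have
$$L_D(B)=D(y=1)+D(B\times\{0\})-D(B\times\{1\}),$$
and the first term does not depend on $B$. Split $B$ into its core and at most $k$ other points. By (9), replacing $D$ by $Q$ changes the rest of this expression by at most $\sqrt3(\Delta_1+\Delta_2)$. Hence a minimizer of $L_Q$ is good for $D$ whenever $\Delta_1,\Delta_2\le\beta:=\epsilon/7$.

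If the prover sends $M$ honest samples, then $\mathbb E\Delta_i^2\le k/M$, because $\omega\le k$. For $M\ge400k/\beta^2$, each $\Delta_i$ is at most $\beta/2$ with probability at least $0.99$.

**Step 2: Estimating the distances.** Fix $P,Q$ and write $\Delta=\Delta(P,Q)$. Let $\hat P_1,\hat P_2$ be independent empirical distributions of $n$ samples each from $P$. The statistic
$$T=\sum_z\omega(z)\,(\hat P_1(z)-Q(z))\,(\hat P_2(z)-Q(z))$$
has mean $\Delta^2$.

Let $\Lambda$ be the covariance of $\sqrt{\omega(z)}\,\mathbf e_z$ for $z\sim P$, where $\mathbf e_z$ is a standard basis vector. Then $0\preceq\Lambda\preceq\operatorname{diag}(\omega P)$. Using $(\omega Q)^2\le kQ$ and $\omega\le k$, we get
$$\|\Lambda\|_F\le\|\omega Q\|_2+\|\omega(P-Q)\|_2\le\sqrt k\,(1+\Delta).$$
With $v=\sqrt\omega\,(P-Q)$ and $a=\sqrt k(1+\Delta)/n$, it follows that
$$\operatorname{Var}T=\frac{2v^\top\Lambda v}n+\frac{\|\Lambda\|_F^2}{n^2}\le2\Delta^2a+a^2.$$
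For $n\ge C_0\sqrt k/\beta^2$ we have $a\le(2/C_0)\max\{\beta,\Delta\}^2$. If $C_0$ is large, Chebyshev's inequality gives $|T-\Delta^2|<\max\{\beta,\Delta\}^2/4$ with probability at least $0.99$.

The verifier computes $T$ for both $\Delta_1$ and $\Delta_2$. It outputs a minimizer of $L_Q$ over the class if both values are at most $\beta^2/2$, and rejects otherwise. When both estimates are accurate, it accepts if both $\Delta_i\le\beta/2$ and rejects if some $\Delta_i>\beta$. Together with Step 1, this gives completeness and soundness. ∎

### E.2 Blocks with Independent Values Are Hard to Verify

Fix a prime $q\ge50d^2$ and a probability space $\Omega$ whose points have mass at most $1/40$. Let $\mathcal X=\mathbb F_q\times\Omega$, and let $U$ be the product of the uniform measure on $\mathbb F_q$ with the measure on $\Omega$. A *block* is the graph of a function $F:\mathbb F_q\to\Omega$.

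**Lemma 13.** *Suppose a class of blocks has a random member whose values at any $d$ distinct indices are within total variation distance $0.01$ of independent draws from $\Omega$. Then $m_V(\mathcal H,\epsilon,1/3)>d/(500\epsilon)$ for all $\epsilon\le1/20$.*

*Proof.* Let $\alpha=10\epsilon\le1/2$, and let $U_B$ be uniform on a block $B$. Write $(\nu,y)$ for the law of a $\nu$-distributed point with label $y$. Define
$$Q=\tfrac12(U,0)+\tfrac12(U,1),\qquad P_B=\tfrac12(U,0)+(\tfrac12-\alpha)(U,1)+\alpha\,(U_B,1).$$
Writing $\nu(f)=\Pr_{x\sim\nu}[f(x)=1]$, we have
$$L_{P_B}(f)=\tfrac12-\alpha\,(U_B(f)-U(f)).$$
Since $U(B)\le1/40$, a predictor good for $P_B$ has $U_B(f)-U(f)\ge1-1/40-1/10=7/8$. In particular, $U(f)\le1/8$ and $U_B(f)\ge7/8$.

Suppose a protocol uses $n\le d/(500\epsilon)$ samples, and let $\mathcal A$ be as in Appendix D. In the *null* experiment, draw $S\sim Q^n$ and $x'\sim U$. In the *planted* experiment, draw the random block $B$, and then $S\sim P_B^n$ and $x'\sim U_B$. The null experiment is the planted one with every draw from $U_B$ replaced by a draw from $U$. We couple the two as follows.

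- At most $d$ points, including $x'$, are drawn from $U_B$, except with probability $n\alpha/d\le0.02$.
- Their indices in $\mathbb F_q$ are distinct, except with probability $d^2/(2q)\le0.01$.
- Their values can then be coupled with independent values, except with probability $0.01$.

So the two laws of $(S,x')$ are within total variation distance $0.04$.

Consider the event that $\mathcal A(S)$ is a predictor $f$ with $U(f)\le1/8$ and $f(x')=1$. Its null probability is at most $1/8$. In the planted experiment, (S1) and (S2) show that $\mathcal A(S)$ is good for $P_B$ with probability at least $2/3-0.04-1/3>0.29$. The event therefore has planted probability at least $0.29\cdot7/8>1/4$. This contradicts the bound on total variation. ∎

### E.3 Constructing the Two Classes

Let $\Omega=\mathbb F_q^{\mathbb N}$ with the uniform product measure. A *parameter* is a sequence $\theta=(\theta_1,\theta_2,\dots)$ of polynomials over $\mathbb F_q$ of degree less than $d$. A *table* $R$ assigns an element of $\mathbb F_q$ to each pair consisting of an index $i\in\mathbb F_q$ and a finite sequence of such polynomials. Let $B_\theta$ be the graph of the function $F_\theta$ whose $l$-th digit is
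$$F_\theta(i)_l=\theta_l(i)+R(i;\theta_1,\dots,\theta_{l-1}).$$

Fix any table and any $d$ distinct indices. Given $\theta_1,\dots,\theta_{l-1}$, interpolation gives a bijection between the choices of $\theta_l$ and the vectors of $l$-th digits at these indices. Hence any $d$ values can be prescribed there, and a uniformly random $\theta$ makes the values independent and uniform.

**Lemma 14.** *There is a table such that, for every $s$ and all distinct parameters $\theta^1,\dots,\theta^s$,*
$$|B_{\theta^1}\cup\dots\cup B_{\theta^s}|\ge s(q-d).$$

*Proof.* Choose the entries of $R$ independently and uniformly. Suppose the inequality fails for $\theta^1,\dots,\theta^s$. For each $i\in\mathbb F_q$, let $\pi_i$ be the partition of $\{1,\dots,s\}$ according to the value $F_{\theta^j}(i)$. The union has $\sum_i|\pi_i|$ points, so
$$a:=\sum_i(s-|\pi_i|)>sd.$$
Also, for some $l_0$ the $s$ prefixes of length $l_0$ are distinct. There are countably many choices of $(s,l_0,(\pi_i)_i)$. It suffices to show that each occurs with probability zero.

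Take $l_1>l_0$, and fix $s$ sequences of length $l_1$ whose prefixes of length $l_0$ are distinct. The digits $F_{\theta^j}(i)_l$ with $l_0<l\le l_1$ involve pairwise different entries of $R$, so they are independent and uniform. The probability that, at each of these levels, they are constant on every part of every $\pi_i$ is $q^{-a(l_1-l_0)}$.

There are at most $q^{sdl_1}$ choices of the sequences. The union bound $q^{sdl_1-a(l_1-l_0)}$ tends to zero as $l_1\to\infty$. ∎

**Proof of Theorem 9.** Fix such a table, and let $\mathcal H_1$ consist of all blocks $B_\theta$. There are only countably many finite binary matrices. For each pattern of $\mathcal H_1$, select finitely many hypotheses that exhibit it, and let $\mathcal H_0$ consist of all selected hypotheses. Then $\mathcal H_0$ is countable and has the same patterns as $\mathcal H_1$.

*VC dimension.* Any $d$ points with distinct indices are shattered, by interpolation. Lemma 14 with $s=2$ shows that distinct blocks share at most $2d$ points. Shattering $v$ points requires two distinct blocks sharing at least $v-1$ points. Hence $v\le2d+1$.

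*Part 1.* We use Hall's theorem for infinite families [Hal48]: a family of finite sets has distinct representatives if, for every finite $j$, any $j$ members cover at least $j$ points. By Lemma 14, this applies to the family containing $q-d$ copies of each block of $\mathcal H_0$. The representatives form disjoint cores of size $q-d$. So $\mathcal H_0$ is $d$-thin, and Lemma 12 applies.

*Part 2.* Apply Lemma 13 to $\mathcal H_1$ with a uniformly random parameter.

*Finite classes.* Let $\Omega$ be uniform on $\ell\ge40$ points, and take the graphs of $M=\ell^{d+1}$ independent uniformly random functions $\mathbb F_q\to\Omega$.

If some $s\le w$ of them cover fewer than $s(q-d-1)$ points, their values induce partitions with $a>s(d+1)$, where $a$ is as in Lemma 14. For fixed $s$ and fixed partitions, this has probability at most $M^s\ell^{-a}\le1/\ell$. The number of such choices depends only on $q$ and $w$.

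At any $d$ distinct indices, the values of a uniformly chosen one of the $M$ functions follow the empirical distribution of $M$ uniform draws from $\Omega^d$. Its expected total variation distance from uniform is at most $\frac12\sqrt{\ell^d/M}=\frac12\ell^{-1/2}$. There are only $\binom qd$ sets of indices.

Hence, for large $\ell$, some outcome satisfies the hypothesis of Lemma 13 and has every $s\le w$ blocks covering at least $s(q-d-1)$ points. Lemma 13 gives the lower bound for this class. By Hall's theorem, each subclass of at most $w$ hypotheses is $(d+1)$-thin, so Lemma 12 gives its protocol. ∎
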